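# A Short Proof of Safe Guaranteed Exploration for Non-linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that measures an unknown constraint only at certified states might run out of informative measurements while much of the safe region is still unexplored. Prajapat, Köhler, Turchetta, Krause and Zeilinger ruled this out for a class of non-linear systems, with an explicit bound on the number of measurements. Their proof rests on six lemmas about boundaries of sets. We replace all six by one short connectedness argument. The algorithm, the sample bound and the conclusion are unchanged, and fewer regularity conditions are needed. The Lipschitz and goal-directed variants follow in a few lines. As in the original work, the probability statement comes from a standard confidence bound, in which we also correct a constant.

## I. Introduction

*Motivation:* A safe exploration algorithm keeps a pessimistic and an optimistic estimate of the region that it can visit and return from. It samples in the pessimistic region until the uncertainty there is below a tolerance $\epsilon$. The main theorem of Prajapat et al. [1, Theorem 2] states that, by then, the pessimistic region contains the $\epsilon$-optimistic one. Counting the samples is routine, and the difficulty lies in this inclusion. The controllability hypothesis gives no information on the boundary of the region permitted by the known constraints, and an optimistic trajectory may run along exactly that boundary.

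*Related work:* Exploration guarantees with Gaussian process (GP) models were obtained for finite decision sets in [2] and for finite transition graphs in [3], [4]. The result of [1] covers continuous time and non-linear dynamics. Its proof takes a point where an optimistic trajectory exits the pessimistic region, places it in the closure of a difference of two boundaries, and deduces that the lower confidence bound vanishes there. This occupies [1, Lemmas 5–10]. The subsequent works [5]–[7] concern discrete-time systems with unknown models, and we are not aware of another proof of [1, Theorem 2].

We take from [1] the framework, the safety argument, and the idea of comparing the confidence width with the margin $\epsilon$ along an optimistic trajectory. The sample count is the information-gain argument of [8], also used in [1], written here as a product. Open-and-closed arguments are classical, as is the study of thin sets that do not locally disconnect a space [9].

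*Contributions:* We prove the inclusion without analysing an exit point.

> *At termination, the set of times at which an optimistic trajectory lies in the pessimistic region is non-empty, closed and open. It is therefore the whole horizon.*

Openness is checked on a single ball, in the same way at interior and boundary points (Lemma 2). This gives the exploration theorem (Theorem 2) without any of the lemmas of [1]. It also removes the regularity conditions on the optimistic and true regions, and the local connectivity condition on the pessimistic one. The only imported result is a concentration inequality for kernel regression (Lemma 1), which plays no part in the sample count or in Lemma 2.

*Notation:* The interior, closure and boundary of $S\subseteq\mathbb R^d$ are $S^\circ$, $\overline S$ and $\partial S$. Balls are closed and have positive radius. We use the elementary fact that a connected set which meets $S$ and misses $\partial S$ lies in $S$: such a set is covered by the disjoint open sets $S^\circ$ and $\mathbb R^d\setminus\overline S$.

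## II. Problem Statement

The setting is that of [1]. The system is

$$\dot x(t)=f(x(t),a(t)),\qquad x(t)\in\mathbb R^d,\quad a(t)\in\mathcal A,$$

where $f$ is known and Lipschitz. A *trajectory* is a solution for a piecewise continuous input. The state must stay in a known set $\mathcal X$ and satisfy $q(x)\ge0$, where $q:\mathbb R^d\to\mathbb R$ is unknown. For a tolerance $\epsilon>0$, put

$$\mathcal S^q=\{x\in\mathcal X: q(x)\ge0\},\qquad \mathcal S^{q,\epsilon}=\{x\in\mathcal X: q(x)\ge\epsilon\}.$$

Measurements $y_i=q(x_i)+\eta_i$ are taken at adaptively chosen states $x_i\in\mathcal X$. Conditionally on $x_i$ and the past, $\eta_i$ is zero-mean and $\varsigma$-sub-Gaussian, with $\varsigma>0$.

Fix a horizon $T>0$. An *excursion from $\mathbb X$ in $S$* is a trajectory $\xi:[0,T]\to S$ with $\xi(0),\xi(T)\in\mathbb X$. The *reachable returnable set* $\mathcal R_T(\mathbb X,S)$ consists of all states on such excursions. It is contained in $S$ and is monotone in $S$.

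*Objective:* Given a failure probability $p\in(0,1)$, the agent should remain in $\mathcal S^q$ and, after boundedly many measurements, have a certified excursion through every state of $\mathcal R_T(\mathbb X,\mathcal S^{q,\epsilon})$, where $\mathbb X$ is its terminal set.

*Solution approach:* Section III isolates one event on which all confidence intervals are valid. The analysis in Sections IV–VI is then deterministic.

## III. Background on Gaussian Process Bounds

**Assumption 1** (Regularity). The kernel $k$ and the prior mean $\mu_0$ are continuous, $k(x,x)\le1$ for all $x$, and $q-\mu_0$ has norm at most $B_q$ in the reproducing kernel Hilbert space of $k$.

Let $K_n=[k(x_i,x_j)]_{i,j\le n}$ and $k_n(x)=[k(x_i,x)]_{i\le n}$. The posterior after $n$ measurements is given by

$$\begin{aligned}
\mu_n(x)&=\mu_0(x)+k_n(x)^\top(K_n+\varsigma^2I)^{-1}[y_i-\mu_0(x_i)]_{i\le n},\\
\sigma_n^2(x)&=k(x,x)-k_n(x)^\top(K_n+\varsigma^2I)^{-1}k_n(x),
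\end{aligned}$$

with $\sigma_0^2(x)=k(x,x)$. The maximum information capacity is

$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det(I+\varsigma^{-2}K_n).$$

Fix any positive non-decreasing sequence $(\beta_n)_{n\ge1}$ and define

$$l_n=\max_{0\le i\le n}\big(\mu_i-\sqrt{\beta_{i+1}}\,\sigma_i\big),\qquad u_n=\min_{0\le i\le n}\big(\mu_i+\sqrt{\beta_{i+1}}\,\sigma_i\big).$$

These functions are continuous, and the width $w_n=u_n-l_n$ satisfies

$$w_n\le2\sqrt{\beta_{n+1}}\,\sigma_n.\tag{1}$$

The indexing in (1) and the normalization $k(x,x)\le1$ are those used in the proof of [1, Theorem 1]. The posterior displayed in [1] is the case $\mu_0=0$.

Let $\mathcal E$ be the event that $l_n\le q\le u_n$ on $\mathcal X$ for all $n\ge0$.

**Lemma 1** ([10, Theorem 3.11]; see also [5, Lemma 1]). *Let Assumption 1 hold. With probability at least $1-p$, for all $n\ge0$ and $x\in\mathcal X$,*

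$$|q(x)-\mu_n(x)|\le\Big(B_q+\sqrt{\log\det(I+\varsigma^{-2}K_n)+2\log(1/p)}\Big)\sigma_n(x).$$

Hence $\Pr(\mathcal E)\ge1-p$ whenever

$$\sqrt{\beta_n}\ge B_q+\sqrt{2\gamma_n+2\log(1/p)}\qquad\text{for all }n\ge1.\tag{2}$$

**Remark 1** (Choice of $\beta_n$). In [1], the bound $\Pr(\mathcal E)\ge1-p$ is quoted from [11] for

$$\sqrt{\beta_n}=B_q+4\varsigma\sqrt{\gamma_n+1+\log(1/p)}.\tag{3}$$

This choice satisfies (2) if $4\varsigma\ge\sqrt2$. However, the result of [11] concerns a regularization parameter of at least one in place of $\varsigma^2$ (cf. [12, Section 2.3]). The Appendix shows that, for small $\varsigma$, the probability claimed with (3) can be false. Replacing $4\varsigma$ by $\max\{4\varsigma,\sqrt2\}$ repairs it. Our conclusions on $\mathcal E$ hold for every choice of $(\beta_n)$, including (3).

## IV. Safe Exploration: A Direct Analysis

We bound the number of samples, deduce termination and safety, and then show that termination implies full exploration.

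### A. Sample complexity

**Assumption 2.** $\beta_n\gamma_n/n\to0$ as $n\to\infty$.

As in [1], let $C=8/\log(1+\varsigma^{-2})$ and let $n^\star$ be the largest integer $n\ge1$ with $n\epsilon^2\le C\beta_n\gamma_n$. Set $n^\star=0$ if there is none. Assumption 2 makes $n^\star$ finite.

**Theorem 1** (Sample complexity). *Let Assumptions 1 and 2 hold. If $w_{i-1}(x_i)\ge\epsilon$ for $i=1,\dots,n$, then $n\le n^\star$.*

*Proof.* Put $s=\epsilon^2/(4\beta_n)$. By (1), $s\le\sigma_{i-1}^2(x_i)\le1$ for $i\le n$. The Schur complement of $K_{i-1}+\varsigma^2I$ in $K_i+\varsigma^2I$ is $\varsigma^2+\sigma_{i-1}^2(x_i)$. Therefore

$$e^{2\gamma_n}\ge\det(I+\varsigma^{-2}K_n)=\prod_{i=1}^n\big(1+\varsigma^{-2}\sigma_{i-1}^2(x_i)\big)\ge(1+\varsigma^{-2}s)^n\ge(1+\varsigma^{-2})^{sn},$$

where the last step is Bernoulli's inequality for $s\in[0,1]$. Taking logarithms gives $n\epsilon^2\le C\beta_n\gamma_n$. ∎

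### B. Safety under non-linear dynamics

*Constraint sets:* The pessimistic and $\epsilon$-optimistic sets are

$$\mathcal S_n^p=\{x\in\mathcal X:l_n(x)\ge0\},\qquad\mathcal S_n^{o,\epsilon}=\{x\in\mathcal X:u_n(x)\ge\epsilon\}.$$

On $\mathcal E$, for all $n$,

$$\mathcal S^{q,\epsilon}\subseteq\mathcal S_n^{o,\epsilon},\qquad\mathcal S_n^p\subseteq\mathcal S^q.\tag{4}$$

**Assumption 3** (Terminal sets). The initial state lies in $\mathbb X_0$. There is a $T_c<\infty$ such that, for every $n$:

- $\mathbb X_n\subseteq\mathcal S_n^p$ and $\mathbb X_n\subseteq\mathbb X_{n+1}$;
- $\mathbb X_n$ is positively invariant under a continuous feedback $\kappa_n:\mathbb X_n\to\mathcal A$;
- any state of $\mathbb X_n$ can be steered to any other inside $\mathcal S_n^p$ in time at most $T_c$.

We abbreviate the pessimistic, optimistic and domain regions by

$$P_n=\mathcal R_T(\mathbb X_n,\mathcal S_n^p),\qquad O_n=\mathcal R_T(\mathbb X_n,\mathcal S_n^{o,\epsilon}),\qquad D_n=\mathcal R_T(\mathbb X_n,\mathcal X).$$

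Applying $\kappa_n$ for time $T$ from any state of $\mathbb X_n$ produces an excursion in $\mathcal S_n^p$. Thus

$$\mathbb X_n\subseteq P_n\subseteq D_n\subseteq\mathcal X.\tag{5}$$

*Sampling strategy:* The next measurement location is any solution of

$$\text{find }x\in P_n\text{ with }w_n(x)\ge\epsilon.\tag{6}$$

**Algorithm 1** ([1, Algorithm 1]). For $n=0,1,\dots$:

1. If (6) is infeasible, stop and apply $\kappa_n$ from then on.
2. Choose a solution $x_{n+1}$ and an excursion $\xi$ from $\mathbb X_n$ in $\mathcal S_n^p$ through it.
3. Steer to $\xi(0)$ using Assumption 3. Follow $\xi$, measure at $x_{n+1}$, and update the GP.

**Corollary 1.** *Let Assumptions 1–3 hold. Algorithm 1 stops at some $n'\le n^\star$, within time $n^\star(T+T_c)$. On $\mathcal E$, $x(t)\in\mathcal S^q$ for all $t\ge0$.*

*Proof.* Iteration $n$ ends in $\mathbb X_n\subseteq\mathbb X_{n+1}$, so the next one can start. Each iteration lasts at most $T+T_c$, and Theorem 1 bounds their number. At all times, including after the stop, the state lies in some $\mathcal S_n^p$. Safety follows from (4). ∎

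### C. Full exploration via connectedness

The last two assumptions concern the shape of the regions and the controllability of the system.

**Assumption 4.** For every $n$:

- (a) $P_n=\overline{P_n^\circ}$ and $D_n=\overline{D_n^\circ}$;
- (b) every $z\in\partial D_n$ is the centre of arbitrarily small balls $B$ for which $B\cap D_n^\circ$ is connected.

**Assumption 5.** For every $n$, $\partial P_n\subseteq\partial\mathcal S_n^p\cup\partial D_n$.

Both are implied by the assumptions with the same numbers in [1]. There, (a) and the path-connected form of (b) are imposed on all of $P_n$, $O_n$, $D_n$ and $\mathcal R_T(\mathbb X_n,\mathcal S^q)$. The radius in (b) is called "sufficiently small" in [1] and is taken arbitrarily small in the proofs of [1, Lemmas 7 and 8].

**Lemma 2.** *Let Assumptions 1 and 3–5 hold. If (6) is infeasible, then $O_n\subseteq P_n$.*

*Proof.* We drop the index $n$. Since $w<\epsilon$ on $P$,

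$$l(z)=u(z)-w(z)>0\qquad\text{for all }z\in P\cap\mathcal S^{o,\epsilon}.\tag{7}$$

Let $\xi$ be an excursion from $\mathbb X$ in $\mathcal S^{o,\epsilon}$. It is also an excursion in $\mathcal X$, so it stays in $D$. The set $J=\{t\in[0,T]:\xi(t)\in P\}$ contains $0$ by (5), and it is closed because $P$ is closed. It suffices to show that $J$ is open in $[0,T]$, for then $J=[0,T]$.

Let $t\in J$ and $z=\xi(t)$. By (7) and continuity of $l$, we can choose a ball $B$ centred at $z$ such that $l>0$ on $B$ and

$$W=B\cap D^\circ$$

is connected. This uses Assumption 4(b) if $z\in\partial D$; otherwise any small ball works. Now:

- *$W$ meets $P$*, because $z\in\overline{P^\circ}$ and $P^\circ\subseteq D^\circ$.
- *$W$ misses $\partial P$.* Indeed, $W$ lies in the open set $D^\circ\cap\{l>0\}$, which is contained in both $\mathcal S^p$ and $D$. So $W$ misses $\partial\mathcal S^p\cup\partial D$, and Assumption 5 applies.

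As $W$ is connected, $W\subseteq P$. As $D^\circ$ is dense in $D$ and $P$ is closed,

$$B^\circ\cap D\subseteq\overline W\subseteq P.$$

At all times near $t$, the trajectory $\xi$ lies in $B^\circ\cap D$. Hence $J$ is open. ∎

**Theorem 2** (Maximum safe domain exploration). *Let Assumptions 1–5 hold. Algorithm 1 stops after $n'\le n^\star$ measurements, within time $n^\star(T+T_c)$. On $\mathcal E$, the state remains in $\mathcal S^q$ at all times and*

$$\mathcal R_T(\mathbb X_{n'},\mathcal S^{q,\epsilon})\subseteq\mathcal R_T(\mathbb X_{n'},\mathcal S_{n'}^{o,\epsilon})\subseteq\mathcal R_T(\mathbb X_{n'},\mathcal S_{n'}^p)\subseteq\mathcal R_T(\mathbb X_{n'},\mathcal S^q).\tag{8}$$

*These conclusions thus hold with probability at least $1-p$ whenever the confidence intervals are valid at that level, in particular under (2).*

*Proof.* Corollary 1 gives termination and safety. Problem (6) is infeasible at $n'$, so Lemma 2 gives the middle inclusion. The outer inclusions follow from (4) and monotonicity of $\mathcal R_T$. ∎

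The chain (8) is [1, Objective 1], so the proof of the exploration theorem is complete. The next two sections reuse the argument for its variants.

## V. Exploration with a Lipschitz Bound

Suppose that $q$ is $L_q$-Lipschitz. Following [1], enlarge the pessimistic set to

$$\mathcal S_n^{p_L}=\{x\in\mathcal X:\ l_n(z)\ge L_q\|x-z\|\text{ for some }z\in\mathcal X\}\supseteq\mathcal S_n^p.$$

**Corollary 2** (cf. [1, Theorem 3]). *Replace $\mathcal S_n^p$ by $\mathcal S_n^{p_L}$ in the definition of $P_n$, in Algorithm 1, in Assumptions 4 and 5, and in (8). Add the condition $l_n(x)\le0$ to (6). Then Theorem 2 remains true.*

*Proof.* On $\mathcal E$, a point $x\in\mathcal S_n^{p_L}$ with witness $z$ satisfies $q(x)\ge l_n(z)-L_q\|x-z\|\ge0$. So (4) and Corollary 1 carry over.

A point $z\in P_n\cap\mathcal S_n^{o,\epsilon}$ with $l_n(z)\le0$ has $w_n(z)\ge\epsilon$ and solves the modified sampling problem. Hence (7) holds at termination. The rest of the proof of Lemma 2 is unchanged, because $D_n^\circ\cap\{l_n>0\}\subseteq\mathcal S_n^{p_L}$. ∎

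## VI. Goal-Directed Exploration

Let $\rho$ be a bounded loss and put $\bar\rho=\sup\rho-\inf\rho$. A state $x$ is *steady* if $f(x,a)=0$ for some $a\in\mathcal A$. Let $x_n^{g,o}$ and $x_n^{g,p}$ minimize $\rho$ over the steady states in $O_n$ and $P_n$, respectively. As in [1], we take these minimizers to exist.

Replace step 1 of Algorithm 1 by the following test. If $\rho(x_n^{g,p})\le\rho(x_n^{g,o})$, move to $x_n^{g,p}$ along an excursion in $\mathcal S_n^p$ and stay there.

**Corollary 3** (cf. [1, Theorem 4]). *Let Assumptions 1–5 hold. Problem (6) is feasible whenever the test fails, and the test succeeds at some $n'\le n^\star$. On $\mathcal E$, the state remains in $\mathcal S^q$, and for every steady state $x^\star\in\mathcal R_T(\mathbb X_{n'},\mathcal S^{q,\epsilon})$ and every $\tau>0$,*

$$\frac1\tau\int_0^\tau\big(\rho(x(t))-\rho(x^\star)\big)\,dt\le\frac{\bar\rho\,(n^\star+1)(T+T_c)}{\tau}.$$

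*Proof.* If the test fails, then $O_n\not\subseteq P_n$, so (6) is feasible by Lemma 2. By Theorem 1 this happens at most $n^\star$ times. Safety follows as in Corollary 1.

From time $(n^\star+1)(T+T_c)$ on, the agent rests at $x_{n'}^{g,p}$. On $\mathcal E$ we have $x^\star\in O_{n'}$, so $\rho(x_{n'}^{g,p})\le\rho(x_{n'}^{g,o})\le\rho(x^\star)$. The integrand is therefore at most $\bar\rho$ before that time and non-positive afterwards. ∎

**Remark 2** (Re-planning). Lemma 2 does not depend on how the data were gathered, and Theorem 1 needs only that each sample has width at least $\epsilon$. Both therefore also apply to the receding horizon algorithm SageMPC [1, Algorithm 3].

## VII. Conclusion

Safe guaranteed exploration follows from a determinant bound and a connectedness argument. The first forces the algorithm to stop. The second shows that, once it has stopped, no optimistic excursion can leave the pessimistic region.

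## Appendix: The Scaling (3) at Small Noise

This example supports Remark 1 and is not used in the proofs. Take $\dot x=a$ with $\mathcal A=\mathbb R$, $\mathcal X=[0,\pi]$ and $\mathbb X_n=\{0\}$. Let

$$k(x,x')=\cos(x-x'),\qquad q(x)=\cos x,\qquad\mu_0(x)=2\cos x,$$

so that $\|q\|_k=\|q-\mu_0\|_k=1$. Set $B_q=\epsilon=1$ and $p=0.1$. Let the noise be i.i.d. $\mathcal N(0,\varsigma^2)$, and let $\beta_n$ be given by (3).

The matrix $K_n$ has rank at most two and trace $n$, so $\gamma_n\le\log(1+n\varsigma^{-2})$. Hence Assumption 2 holds, and $\beta_1,\beta_2\to1$ as $\varsigma\to0$. For small $\varsigma$ we have $l_n(0)\ge2-\sqrt{\beta_1}>0$. Then $D_n=[0,\pi]$, and $P_n$ is the component of $\mathcal S_n^p$ containing $0$, which is a non-degenerate closed interval. So Assumptions 1–5 all hold.

The chain (8) fails at index $0$, because $\pi/2\in O_0\setminus P_0$. Since $w_0(0)\ge\epsilon$, Algorithm 1 may choose $x_1=0$. For all $n\ge1$ this gives

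$$u_n(0)\le1+\frac{\varsigma^2+\eta_1}{1+\varsigma^2}+\frac{\varsigma\sqrt{\beta_2}}{\sqrt{1+\varsigma^2}}.$$

The right-hand side is below $1$ when $\eta_1/\varsigma<-\varsigma-\sqrt{\beta_2(1+\varsigma^2)}$. On that event $O_n$ is empty for all $n\ge1$, whereas $\mathcal R_T(\{0\},\mathcal S^{q,\epsilon})=\{0\}$, so (8) fails at every index. As $\varsigma\to0$, the probability of the event tends to $\Pr\{\mathcal N(0,1)<-1\}>0.15>p$.
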